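# $K$-Beam Minimax: A Short Convergence Proof from Function Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial learning leads to minimax problems whose inner maximizer can jump as the outer variable moves. The $K$-beam algorithm of Hamm and Noh (2018) follows several candidate maximizers at once. Their main theorem states that it approaches the minimax value when the candidates are accurate enough. We give a shorter proof of this theorem under the same hypotheses. It tracks one number per iteration, the amount by which the selected candidates fall short of the inner maximum, and replaces the subdifferential calculus of the original proof with a single difference quotient. The argument also applies when there are infinitely many inner maximizers.

## 1. Introduction

Training a model against an adversary, as in generative modeling, domain adaptation or robust learning, means minimizing a worst-case loss. Formally, the problem is
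$$\min_{u\in\mathcal U}\phi(u),\qquad \phi(u):=\max_{v\in\mathcal V}f(u,v).$$
When $f$ is not concave in $v$, a single ascent sequence may lose track of the inner maximizer. Hamm and Noh (2018) therefore keep $K$ candidates and move $u$ using the nearly best ones. Their Theorem 7 shows that, for convex $\phi$ and accurate candidates, the best value found tends to the minimum $\phi^\ast=\phi(u^\ast)$.

Their proof compares gradients. It matches each selected candidate with a true maximizer, identifies the gradient there as a subgradient of $\phi$, carries it back to the candidate as an approximate subgradient, and then analyzes approximate subgradient descent.

In this paper, we compare values instead. Call $\Delta(u,v):=\phi(u)-f(u,v)$ the *deficit* of $v$. Since $f\le\phi$ and $\phi$ is convex, every $v$ and every $t\in(0,1]$ satisfy
$$\frac{f(u+t(u^\ast-u),v)-f(u,v)}{t}\;\le\;\frac{(1-t)\phi(u)+t\phi^\ast-f(u,v)}{t}\;=\;\frac{\Delta(u,v)}{t}-\bigl(\phi(u)-\phi^\ast\bigr).\tag{1}$$
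For small $t$, the left side is nearly the slope of $f(\cdot,v)$ towards $u^\ast$, which governs the progress of the algorithm. The main point is to *keep $t$ fixed*. The deficits have a finite sum when weighted by the step sizes, so the factor $1/t$ does no harm, however large it is.

Sec. 2 credits earlier work, Sec. 3 fixes notation, and Sec. 4 recalls the algorithm. The results are stated in Sec. 5, and Sec. 6 concludes. Two examples and all proofs are in the Appendix.

## 2. Related work

Measuring the progress of subgradient descent by the squared distance to a minimizer is classical (Polyak, 1967). So is the contradiction form of that argument used here, which resembles the perceptron proof of Novikoff (1962). Correa and Lemaréchal (1993) treat approximate subgradients. Hamm and Noh (2018) follow the presentation of Boyd et al. (2003), and theirs is the only earlier proof of the $K$-beam theorem that we know. The use of the gap between global and non-global maxima is their idea, and our Lemma 1 is a version of their Lemma 5 for values.

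Measuring inner accuracy by value is also well established. If $f$ is convex in $u$, the gradient at an approximate maximizer is an approximate subgradient of $\phi$; see Bertsekas (2015), and Larsson et al. (2003) for saddle-point problems. This corresponds to $t=1$ in (1), and our Lemma 2 is classical in that case. The shortcut fails when only $\phi$ is convex (Appendix A).

Jin et al. (2020) use a value-accurate maximization oracle for smooth $f$ to obtain approximate stationarity. Goktas and Greenwald (2021) assume a convex value function and a concave inner problem, and work through a subdifferential envelope theorem and gradient errors. The uniform first-order expansion that we combine with (1) is familiar from the study of maxima of $C^1$ functions (Spingarn, 1981). None of these results is invoked in our proof.

## 3. Backgrounds

Let $\mathcal U\subset\mathbb R^d$ and $\mathcal V\subset\mathbb R^D$ be nonempty, compact and convex, and put $B:=\max_{u\in\mathcal U}\|u\|$. The function $f:\mathcal U\times\mathcal V\to\mathbb R$ is continuously differentiable in each variable separately.

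**Definition.** $R(u)$ and $S(u)$ are the sets of global and of local maximizers of $f(u,\cdot)$ on $\mathcal V$. Thus $\Delta(u,\cdot)\ge0$, with equality exactly on $R(u)$.

**Definition.** When $S(u)$ is finite, the *gap* is $\zeta(u):=\min\{\Delta(u,s): s\in S(u)\setminus R(u)\}$, with $\min\emptyset=\infty$.

**Definition.** For a nonempty finite $A\subset\mathcal V$ and $\epsilon\ge0$, the *active* candidates are those whose value is within $\epsilon$ of the best in $A$:
$$R_A^\epsilon(u):=\Bigl\{a\in A:\ \Delta(u,a)\le\epsilon+\min_{b\in A}\Delta(u,b)\Bigr\}.$$

**Definition.** For nonempty finite sets, $d_H(X,Y):=\max_{x\in X}\min_{y\in Y}\|x-y\|$.

## 4. Algorithm

At iteration $i$, the algorithm holds a point $u_i\in\mathcal U$ and a set $A_i\subset\mathcal V$ of $K$ candidates. Given a step size $\rho_i$ and a tolerance $\epsilon_i\ge0$, it performs two steps.

*Min step.* Take any convex combination $z_i$ of the gradients $\nabla_uf(u_i,a)$ with $a\in R^{\epsilon_i}_{A_i}(u_i)$, and set
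$$u_{i+1}=P(u_i-\rho_iz_i),$$
where $P$ is the Euclidean projection onto $\mathcal U$.

*Max step.* Obtain $A_{i+1}$ by moving each candidate one gradient-ascent step on $f(u_{i+1},\cdot)$.

Three conventions apply.

- As in Hamm and Noh's proof, the direction is evaluated at the current iterate and the optional stopping test is switched off.
- Their analysis takes the iterates to stay in $\mathcal U$, in which case $P$ does nothing, while their experiments project. We cover both cases, using only that $P$ does not increase the distance to a point of $\mathcal U$.
- They draw $z_i$ at random. Our statements hold for every choice.

## 5. Analysis

We measure the quality of iteration $i$ by the largest active deficit,
$$e_i:=\max\{\Delta(u_i,a):\ a\in R^{\epsilon_i}_{A_i}(u_i)\}.$$
The following hypotheses of Hamm and Noh are in force throughout.

**Assumptions.** *The function $\phi$ is convex, with a minimizer $u^\ast\in\mathcal U$. For each $u$, the maps $f(u,\cdot)$ and $\nabla_uf(u,\cdot)$ are Lipschitz with constants $l$ and $r$. The step sizes satisfy*
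$$\rho_i\ge0,\qquad\sum_i\rho_i=\infty,\qquad\sum_i\rho_i^2<\infty.$$

*Remark on the assumptions.* The constants $l,r,B$ occur as denominators in the theorem and are taken to be positive. Hamm and Noh's discussion speaks of $f$ being convex in $u$, but their formal assumption is only that $\phi$ is convex. We use the weaker condition, so both readings are covered.

### 5.1. Finite $R(u)$, inexact max step

Accurate active candidates have a small deficit, even when the tolerance $\epsilon$ is large.

**Lemma 1.** *Let $S(u)$ be finite. If $d_H(R(u),A)\le\delta$, $d_H(A,S(u))\le\delta$ and $\epsilon+2l\delta<\zeta(u)$, then $\Delta(u,a)\le l\delta$ for all $a\in R^\epsilon_A(u)$.*

Small deficits are all that the min step needs.

**Lemma 2.** *If $\sum_i\rho_ie_i<\infty$, then $\liminf_i\phi(u_i)=\phi^\ast$.*

The main theorem follows by substitution.

**Theorem 3** (Hamm and Noh, 2018, Theorem 7). *Let $\xi_i\ge0$ satisfy $\sum_i\rho_i\xi_i<\infty$. Suppose that, for all $i$ from some $i_0$ on, $R(u_i)$ and $S(u_i)$ are finite and*
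$$\max\bigl[d_H(R(u_i),A_i),\,d_H(A_i,S(u_i))\bigr]\le\delta_i,\qquad \delta_i<\frac{\zeta(u_i)-\epsilon_i}{2l},\qquad\delta_i\le\frac{\xi_i}{2rB}.$$
*Then $\min[\phi(u_1),\dots,\phi(u_i)]\to\phi^\ast$.*

Here we have written out the conditions that the original statement imports from its lemmas. That statement displays the gap condition with "$\le$", but also assumes the strict form through its Lemma 5. Equality is harmless when $\delta_i>0$ (see the remark ending Appendix B). When $\delta_i=0$, it can make the conclusion false (Appendix A).

### 5.2. Infinite $R(u)$

For infinite $R(u)$, Hamm and Noh give only an approximation bound for a fixed grid. Lemma 2 makes no finiteness assumption, so it yields convergence here too.

**Corollary 4.** *Let $d_i:=\min\{\|a-v\|: a\in A_i,\ v\in R(u_i)\}$. If $\sum_i\rho_i(\epsilon_i+d_i)<\infty$, then $\liminf_i\phi(u_i)=\phi^\ast$.*

With $\epsilon_i=0$, the setting of their experiments, it is thus enough that one candidate be close to one global maximizer at each iteration. No gap condition is needed.

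**Summary and discussions**

- Three parts of the original proof disappear: the subdifferential formula for a maximum (their Lemma 1), the comparison of gradients at candidates and at true maximizers (in their Lemma 4), and the construction of approximate subgradients (their Lemma 6). Inequality (1) and the mean value theorem replace all three.
- Two parts remain in shorter form. The separation of the candidates into two classes becomes one chain of inequalities. The squared-distance recursion is summed once, with no weighted-average estimate.
- The constant $r$ plays no role in Lemma 2 beyond making $\nabla_uf$ continuous. The bound on $\|\nabla_uf\|$, which the original proof assumes separately, comes from the same continuity.
- Our $t$ depends on the modulus of continuity of $\nabla_uf$, so the proof does not pass through an explicit finite-iteration bound as the original does. The theorem itself asserts no rate.

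## 6. Conclusions

The $K$-beam convergence theorem reduces to two elementary facts: accurate active candidates have small deficits, and deficits with a finite weighted sum cannot keep the iterates away from the minimum value. The second fact needs neither convexity of $f$ in $u$ nor finitely many maximizers. As in the original theorem, the accuracy of the max step is a hypothesis, and we do not address when gradient ascent achieves it.

# Appendix

## A. Simple surfaces

Both examples have $\mathcal U=[-1,1]$ and $\mathcal V=[-2,2]$. Neither is used in the proofs.

**(a) The choice $t=1$ is not enough.** Take $f=-u^2/2+2uv-v^2$, a surface from Hamm and Noh's introduction. Here $\phi(u)=u^2/2$, $u^\ast=0$ and $\Delta=(u-v)^2$. The slope towards $u^\ast$ is $\langle\nabla_uf,-u\rangle=u^2-2uv$, and the right side of (1) is $(u-v)^2/t-u^2/2$. For $t=1$, the slope exceeds this bound at $(1,0)$. For $t=1/2$, the bound holds everywhere, with slack $(u-2v)^2/2$.

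**(b) The case $\delta_i=0$, $\epsilon_i=\zeta(u_i)$ must be excluded.** Take
$$f=u^2-(v^2-1)^2+\tfrac14(u-2)(2+3v-v^3),\qquad \partial_vf=(1-v^2)\bigl(4v-\tfrac34(2-u)\bigr).$$
Then $S(u)=\{-1,1\}$, with $f(u,-1)=u^2$ and $f(u,1)=u^2+u-2$. Hence $\phi(u)=u^2$ and $\zeta(u)=2-u$. The candidates $A_i=\{-1,1\}$ are exact, and the max step leaves them fixed. At $u_1=-1/2$ with $\epsilon_i=5/2$, both are active, so $z_i=\nabla_uf(-1/2,1)=0$ is allowed at every step. This gives $\phi(u_i)=1/4>\phi^\ast$ for all $i$.

## B. Proofs

**Lemma 1.** *Let $S(u)$ be finite. If $d_H(R(u),A)\le\delta$, $d_H(A,S(u))\le\delta$ and $\epsilon+2l\delta<\zeta(u)$, then $\Delta(u,a)\le l\delta$ for all $a\in R^\epsilon_A(u)$.*

*Proof.* The function $\Delta(u,\cdot)$ is $l$-Lipschitz, and some candidate lies within $\delta$ of one of its zeros. So an active $a$ has $\Delta(u,a)\le\epsilon+l\delta$. Choose $s\in S(u)$ within $\delta$ of $a$. Then
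$$\Delta(u,s)\le\Delta(u,a)+l\delta\le\epsilon+2l\delta<\zeta(u).\tag{2}$$
This forces $\Delta(u,s)=0$, and hence $\Delta(u,a)\le l\delta$. ∎

**Lemma 2.** *If $\sum_i\rho_ie_i<\infty$, then $\liminf_i\phi(u_i)=\phi^\ast$.*

*Proof.* Otherwise there is $c>0$ with $\phi(u_i)\ge\phi^\ast+2c$ for all large $i$.

The gradient $\nabla_uf$ is continuous in $u$ and $r$-Lipschitz in $v$, so it is jointly continuous. By compactness, its norm is at most some $L$, and we can fix $t\in(0,1]$ such that, for every $v$, it changes by at most $c/(2B)$ when $u$ moves by at most $2Bt$.

By the mean value theorem, the left side of (1) equals $\langle\nabla_uf(u',v),u^\ast-u\rangle$ for some $u'$ between $u$ and $u+t(u^\ast-u)$. Since $\|u^\ast-u\|\le2B$, replacing $u'$ by $u$ costs at most $c$. Thus, for all $u$ and $v$,
$$\langle\nabla_uf(u,v),\,u^\ast-u\rangle\le\frac{\Delta(u,v)}t-\bigl(\phi(u)-\phi^\ast\bigr)+c.$$
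Taking $u=u_i$ and the convex combination that defines $z_i$, we get $\langle z_i,u^\ast-u_i\rangle\le e_i/t-c$ for all large $i$. For these $i$,
$$\|u_{i+1}-u^\ast\|^2\le\|u_i-\rho_iz_i-u^\ast\|^2\le\|u_i-u^\ast\|^2-2c\rho_i+\frac2t\rho_ie_i+L^2\rho_i^2.$$
The last two terms are summable, while $\sum_i\rho_i=\infty$. Summing gives $\|u_i-u^\ast\|^2\to-\infty$, a contradiction. ∎

*Proof of Theorem 3.* For $i\ge i_0$, Lemma 1 gives $e_i\le l\delta_i\le l\xi_i/(2rB)$. Hence $\sum_i\rho_ie_i<\infty$. By Lemma 2, $\inf_i\phi(u_i)=\phi^\ast$, and the running minimum converges to this infimum. ∎

*Proof of Corollary 4.* Some candidate in $A_i$ has deficit at most $ld_i$. So $e_i\le\epsilon_i+ld_i$, and Lemma 2 applies. ∎

*Remark (equality in the gap condition).* Lemma 1, and with it Theorem 3, also holds when $\epsilon+2l\delta=\zeta(u)$ and $\delta>0$. Indeed, $s$ is a local minimizer of $\Delta(u,\cdot)$ on the convex set $\mathcal V$, so for small $\theta\in(0,1)$ we may replace (2) by
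$$\Delta(u,s)\le\Delta\bigl(u,s+\theta(a-s)\bigr)\le\Delta(u,a)+(1-\theta)l\delta<\epsilon+2l\delta=\zeta(u).$$
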